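# A First Order SQP Algorithm with Superlinear Convergence under a Polyak–Łojasiewicz Condition for Problems with Lipschitz, Directionally Differentiable Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inequality constrained problems whose functions have locally Lipschitz gradients but need not be twice differentiable. An SQP algorithm is given that uses only function values, gradients and feasible convex quadratic subproblems. Its accumulation points are KKT points under boundedness assumptions, an error bound for the constraints, and the absence of infeasible stationary points of a violation measure. If, at one accumulation point, the gradients are directionally differentiable and a constrained Polyak–Łojasiewicz inequality holds, then the whole sequence converges Q-superlinearly. The solution need not be isolated, the multipliers need not be unique, and neither strict complementarity nor a Dennis–Moré condition is assumed. Eventually an iteration solves at most $3n+5$ subproblems, where $n$ is the number of variables. The rate is Q-quadratic if, in addition, the gradients are strongly semismooth and quadratic growth holds at an isolated solution.

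**Key words:** SQP method, $LC^1$ optimization, degenerate problems, nonisolated solutions, global convergence, superlinear convergence

## 1. Introduction

The subject of this paper is the problem

$$(P)\qquad \min\ f(x)\quad \text{s.t.}\quad g(x)\le 0,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $LC^1$, that is, differentiable with locally Lipschitz derivatives. Second derivatives may be missing, for example, when the functions involve squared positive parts or squared distances to convex sets.

For twice continuously differentiable data, Qi and Yang [22] built a sequential quadratic programming (SQP) algorithm from Spellucci's subproblem [24] and Lucidi's penalty function [16], following Facchinei [7]. It evaluates first derivatives only. They proved global convergence under linear independence of the active gradients at feasible points and the Mangasarian–Fromovitz condition at infeasible ones. Their rate theorem also assumes semismooth *second* derivatives and the strong second order sufficient condition. That theorem is conditional: it shows that unit steps are accepted if the search directions are already superlinear.

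Much weaker regularity conditions are known to suffice for smooth problems. Stabilized SQP [25] converges superlinearly near a KKT pair satisfying the second order sufficient condition [9], and it has been globalized [11]. Wu, Wang and Hu [26] recently obtained a primal Q-quadratic rate for a corrected version. Anitescu [3] needs only quadratic growth and the Mangasarian–Fromovitz condition, but uses quadratically constrained subproblems. The LP-Newton method [8] treats KKT systems with nonisolated solutions under an error bound. All these results rely on second derivatives of $f$ and $g$.

For $LC^1$ problems, Qi [20] proved superlinear convergence to regular solutions when the SQP matrices approximate generalized Hessians. It is hard to produce such matrices from gradients. The secant results that we know require differentiability of the underlying map at the solution [13], or a single variable or a known composite structure [19].

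We prove a superlinear rate without second derivatives of any kind. The main results are Theorems 4.1 and 5.1. They keep the boundedness assumptions of [22] and change the others as follows:

- Semismooth second derivatives are replaced by locally Lipschitz gradients that are directionally differentiable at one accumulation point.
- The strong second order condition is replaced by a Polyak–Łojasiewicz inequality, which allows nonisolated solutions.
- Linear independence is replaced by an error bound for the constraints.
- At infeasible points, only one weighted sum of the violated constraint gradients must be nonzero.
- The superlinear rate is a conclusion, and no accuracy of the SQP matrices is assumed.

Under the assumptions of [22] the new algorithm converges Q-quadratically. The price is that an iteration solves $O(n)$ quadratic programs instead of one, and that the merit function is the nondifferentiable $l_1$ penalty.

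The method rests on the observation that each subproblem yields an almost exact linear equation for the solution and the optimal value. This equation is a constrained form of Euler's identity for homogeneous functions, which Jacobson and Oksman [14] used in unconstrained minimization. We remove the optimal value by subtracting two such equations, in the spirit of the D-gap function [18]. The equations are then combined by the projection scheme of Charisopoulos and Davis [5], which is the closest earlier work. Their theorem requires a sharp function with known optimal value and, for nonisolated solutions, a semismoothness estimate that is uniform along the solution set. Our step control needs an estimate at the limit point only.

Section 2 contains the basic assumptions and Section 3 the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 shows that Lipschitz gradients alone do not permit a superlinear rate, and Section 7 concludes. Three proofs are deferred to Appendix A.

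Norms are Euclidean, $I$ is the identity matrix, $t^+:=\max\{t,0\}$, and $\nabla g$ is the transposed Jacobian. The letter $K$ denotes a positive constant that may change from line to line but does not depend on the iteration.

## 2. Preliminaries

Let $\mathcal F$ be the feasible set, let $L(x,\lambda):=f(x)+\lambda^Tg(x)$, and let $\nabla L$ be the gradient of $L$ in $x$. For $\tau>0$ put $\Lambda_\tau:=[0,\tau]^m$ and

$$\psi(x):=\sum_i g_i^+(x),\qquad \ell(x,d):=\sum_i\big(g_i(x)+\nabla g_i(x)^Td\big)^+,\qquad \Phi(x):=f(x)+\tau\psi(x).$$

The dependence of $\Phi$ on $\tau$ is suppressed. A pair $(x,\lambda)$ with $\lambda\ge0$ is a KKT pair exactly when

$$E(x,\lambda):=\|\nabla L(x,\lambda)\|^2+\psi(x)+|\lambda^Tg(x)|$$

vanishes.

We use the following Taylor estimates without further comment. Given $\tau$ and a bounded set, there is an $M$ such that, for $x$ and $x+d$ in the set and $\lambda\in\Lambda_\tau$,

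$$\|\nabla L(x+d,\lambda)-\nabla L(x,\lambda)\|\le M\|d\|,$$

and each of $f$, $g_i$, $L(\cdot,\lambda)$, $\psi$, $\Phi$ differs at $x+d$ from its linearization at $x$ by at most $M\|d\|^2$. Here the linearization of $\psi$ means $\ell(x,d)$.

As in [16, 22], fix $\alpha>0$ and let $a(x):=\alpha-\sum_i g_i^+(x)^3$ and $\mathcal A:=\{x: a(x)>0\}$. On the open set $\mathcal A\supseteq\mathcal F$ we measure violation by $\theta(x):=\|g^+(x)\|^2/a(x)$. Its gradient

$$\nabla\theta(x)=\frac{2}{a(x)}\sum_{i:\,g_i(x)>0}\Big[g_i(x)+\frac{3\|g^+(x)\|^2g_i(x)^2}{2a(x)}\Big]\nabla g_i(x)\tag{1}$$

is locally Lipschitz.

ASSUMPTION B1. $\mathcal A$ is nonempty and bounded.

ASSUMPTION B2. For every $\bar x\in\mathcal F$ there is a $\kappa$ such that $\operatorname{dist}(x,\mathcal F)\le\kappa\psi(x)$ for all $x$ near $\bar x$.

ASSUMPTION B3. $\nabla\theta(x)\ne0$ for all $x\in\mathcal A\setminus\mathcal F$.

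Assumption B1 is taken from [22]. It makes every set $\{x\in\mathcal A:\theta(x)\le t\}$ compact, because a limit point satisfies $\|g^+(x)\|^2\le t\,a(x)$, which excludes $a(x)=0$.

Assumption B2 holds under the Mangasarian–Fromovitz condition [23], hence under linear independence, and it holds for all linear constraints [12]. Its role in bounding multiplier estimates is studied in [1].

By (1), Assumption B3 holds if at each $x\in\mathcal A\setminus\mathcal F$ some $z$ satisfies $\nabla g_i(x)^Tz<0$ for all violated constraints. It therefore follows from Assumption A3 of [22]. Qi and Yang asked for a relaxation of that assumption within their algorithm. We obtain one here, but for a different algorithm.

Our substitute for second derivatives is the accuracy of the trapezoidal rule. Given $x^*$ and an $LC^1$ function $h$, let

$$T_h(x):=h(x)-h(x^*)-\tfrac12\big(\nabla h(x)+\nabla h(x^*)\big)^T(x-x^*).$$

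PROPOSITION 2.1. *Let $\nabla h$ be directionally differentiable at $x^*$, and put*
$$R(u):=\nabla h(x^*+u)-\nabla h(x^*)-(\nabla h)'(x^*;u).$$
*Then $T_h(x^*+u)=o(\|u\|^2)$. If $R(u)=O(\|u\|^2)$, then $T_h(x^*+u)=O(\|u\|^3)$.*

*Proof.* The difference quotients of $\nabla h$ at $x^*$ are Lipschitz in the direction, with a common constant. Hence they converge uniformly on the unit sphere, and $R(u)=o(\|u\|)$. Since the directional derivative is positively homogeneous,

$$T_h(x^*+u)=\int_0^1R(tu)^Tu\,dt-\tfrac12R(u)^Tu .$$

Both claims follow. □

The bound $R(u)=O(\|u\|^2)$ holds when $\nabla h$ is strongly semismooth at $x^*$, that is, semismooth of order one [21]. In particular it holds when $h$ has a locally Lipschitz Hessian.

## 3. Algorithm

For a symmetric positive definite $H$ we use the $l_1$ subproblem of Fletcher [10]:

$$QP(x;H,\tau)\qquad \min_{d,u}\ f(x)+\nabla f(x)^Td+\tfrac12d^THd+\tau\sum_iu_i\quad\text{s.t.}\quad g(x)+\nabla g(x)^Td\le u,\ \ u\ge0 .$$

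It is always feasible, and it amounts to minimizing the strongly convex function

$$Q(d):=f(x)+\nabla f(x)^Td+\tau\ell(x,d)+\tfrac12d^THd .$$

Let $d(x;H,\tau)$ be the minimizer and $v(x;H,\tau)$ the minimum. The minimizer $d$ and its multipliers $\lambda$ are characterized by

$$\lambda\in\Lambda_\tau,\qquad Hd+\nabla L(x,\lambda)=0,\qquad \lambda^T\big(g(x)+\nabla g(x)^Td\big)=\tau\ell(x,d).\tag{2}$$

Thus $\lambda_i=0$ if the $i$th linearized constraint is negative, and $\lambda_i=\tau$ if it is positive. Any multiplier may be used below. Our residual is

$$r(x):=\|d(x;I,\tau)\| .$$

The following elementary estimates are proved in Appendix A.

PROPOSITION 3.1. *Let $d$, $\lambda$ and $v$ belong to $QP(x;H,\tau)$.*

(i) *$Q(s)\ge v+\frac12(s-d)^TH(s-d)$ for all $s$. In particular, $\Phi(x)\ge v+\frac12d^THd$.*

(ii) *$\|d(x;\tilde H,\tau)\|\le\|\tilde H^{-1}\|(\|H\|+\|\tilde H\|)\|d\|$ for every symmetric positive definite $\tilde H$.*

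(iii) *For all $\mu\in\Lambda_\tau$,*
$$v(x;I,\tau)\ge L(x,\mu)-\tfrac12\|\nabla L(x,\mu)\|^2,\qquad r(x)^2\le\|\nabla L(x,\mu)\|^2+2\big(\Phi(x)-L(x,\mu)\big).$$

*Suppose now that $\tau$ is fixed and that $x$, $H$ and $H^{-1}$ range over bounded sets. Then:*

(iv) *$E(x+d,\lambda)\le K(\|d\|^2+\ell(x,d))$ and $r(x+d)\le K\|d\|$.*

(v) *If $x^*$ is a KKT point with a multiplier in $\Lambda_\tau$, then $\|d\|\le K\|x-x^*\|$.*

We next describe the extrapolation. Let $c\ge1$, let $(d,\lambda)$ belong to $QP(z;cI,\tau)$, and set

$$y:=z+d,\qquad p:=\nabla L(y,\lambda),\qquad \varphi:=L(y,\lambda)-\tfrac12p^Td .\tag{3}$$

By (2), the value of this subproblem is $v=L(z,\lambda)+\frac12\nabla L(z,\lambda)^Td$, and $\|d\|\le\|\nabla L(z,\lambda)\|$. Hence, for $z$ in a bounded set,

$$|\varphi-v|\le2M\|d\|^2,\qquad\|p\|\le(c+M)\|d\|,\tag{4}$$

with $M$ independent of $c$.

Let $d',\lambda',v',y',p',\varphi'$ be the same quantities for $QP(z;2cI,2\tau)$. To *probe* $z$ means to solve both subproblems and compute

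$$D(z):=\varphi'-\varphi,\qquad G(z):=\tfrac12(p'-p).$$

Section 5 shows that $D(z)$ is close to $G(z)^T(z-x^*)$ near a solution $x^*$. This equation for $x^*$ is informative when

$$D(z)\ge\|d\|^2+\|d'\|^2+\ell(z,d').\tag{5}$$

PROPOSITION 3.2. *Given $\tau\ge1$ and a bounded set, (5) holds throughout the set for all sufficiently large $c$.*

The proof is in Appendix A.

PROCEDURE 3.1. *Given $x$ and $\Delta>0$, set $z_0:=x$. For $j=0,1,\dots$ do the following.*

(a) *Probe $z_j$ and record the candidate $y_j:=z_j+d(z_j;cI,\tau)$. If (5) fails at $z_j$, double $c$ and stop.*

(b) *Let $s_j$ be the component of $G(z_j)$ orthogonal to $s_0,\dots,s_{j-1}$. If $s_j=0$, stop.*

(c) *Set $z_{j+1}:=z_j-D(z_j)s_j/\|s_j\|^2$. If $\|z_{j+1}-x\|>\Delta$, stop.*

The vectors $s_j$ are orthogonal, so at most $n+1$ points are probed.

ALGORITHM 3.1.

**Data:** $x^1\in\mathcal A$, $\tau\ge1$, $c\ge1$. *Initialize* $w:=x^1$, $\xi:=1$, $\Gamma:=2$, $k:=1$.

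**Step 1.** *Choose $H^k$ and compute $d^k:=d(x^k;H^k,\tau)$. Go to Step 3 if*
$$\ell(x^k,d^k)\le\tau\|d^k\|^2\quad\text{and}\quad\theta(x^k)\le\theta(x^1)+1 .\tag{6}$$

**Step 2.** *Double $\tau$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $\tilde w:=w-t\nabla\theta(w)$ lies in $\mathcal A$ and satisfies $\theta(\tilde w)\le\theta(w)-\frac t2\|\nabla\theta(w)\|^2$. Set $w:=\tilde w$. Let $x^{k+1}$ minimize $\Phi$ over $\{x^k,w\}$, and go to Step 7.*

**Step 3.** *If $d^k=0$, stop. Set $r:=r(x^k)$. If $r>\xi/16$, go to Step 6.*

**Step 4** (attempt). *If the preceding attempt was made at a point $\bar x$ and failed, set $\Gamma:=\max\{\Gamma,\|x^k-\bar x\|/\xi\}$. Set*
$$\Delta:=r^{1/2}\min\{1,\,4\Gamma\xi^{1/2}\},$$
*and then $\xi:=r$. Run Procedure 3.1 with $x^k$ and $\Delta$.*

**Step 5.** *Call a candidate $y$ admissible if $y\in\mathcal A$, $\|y-x^k\|\le\Delta$ and*
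$$r(y)\le r/16,\qquad r(y)\|y-x^k\|^4\le r^5,\qquad\Phi(y)+r(y)^2\le\Phi(x^k).\tag{7}$$
*If there is one, the attempt succeeds: let $x^{k+1}$ be an admissible candidate with least $r(y)$, and go to Step 7. Otherwise the attempt fails.*

**Step 6** (ordinary step). *Set $x^{k+1}:=x^k+d(x^k;H^k/t,\tau)$, where $t\in\{1,\frac12,\frac14,\dots\}$ is the largest number for which*
$$x^{k+1}\in\mathcal A\quad\text{and}\quad\Phi(x^{k+1})\le v(x^k;H^k/t,\tau).\tag{8}$$

**Step 7.** *Increase $k$ by one and return to Step 1.*

Step 6 is a proximal linearized step of the kind studied in [6, 15]. Step 2 modifies the restart used in [7, 22]: the restart point $w$ moves towards feasibility whenever $\tau$ grows.

An attempt is made each time the residual has dropped by a factor of 16. The number $\Gamma$ records how far ordinary steps had to travel, relative to the residual, to achieve such a drop. The second test in (7) allows a long step only in return for a large gain.

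ASSUMPTION B4. The matrices $H^k$ are symmetric and positive definite, and both $\{H^k\}$ and $\{(H^k)^{-1}\}$ are bounded.

The choice $H^k=I$ is allowed. Assumptions B1–B4 are in force through the end of Section 5.

PROPOSITION 3.3. *Every iteration is well defined and $x^k\in\mathcal A$. The stepsizes in Step 2 are bounded away from zero. For each fixed $\tau$, so are those in Step 6.*

*Proof.* The point $w$ stays in the compact set $\{\theta\le\theta(x^1)\}$, and $\nabla\theta$ is Lipschitz on a compact neighbourhood of this set in $\mathcal A$. This gives the claim for Step 2.

In Step 6, $x^k$ lies in a fixed compact subset of $\mathcal A$ by (6), and $d:=d(x^k;H^k/t,\tau)$ satisfies $\|d\|\le Kt$ by (2). Moreover,

$$\Phi(x^k+d)\le v(x^k;H^k/t,\tau)-\frac1{2t}d^TH^kd+M\|d\|^2 .$$

So (8) holds for all $t$ below a threshold independent of $k$. □

## 4. Global Convergence

If the algorithm stops in Step 3, then (2) and (6) show that $x^k$ is a KKT point. We assume from here on that it does not stop.

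PROPOSITION 4.1. *Each of $\tau$ and $c$ is doubled finitely often.*

The proof is in Appendix A. It is the only place where B2 and B3 are used.

Henceforth $\tau$ and $c$ denote the final values, and we consider only iterations after they have been reached. In these iterations (6) holds, every probed point satisfies (5), and $r(x^k)>0$ by Proposition 3.1(ii).

PROPOSITION 4.2. *The sequence $\{\Phi(x^k)\}$ is nonincreasing. If iteration $k$ takes an ordinary step, then*

$$\|x^{k+1}-x^k\|\le Kr(x^k),\qquad r(x^k)^2\le K\big(\Phi(x^k)-\Phi(x^{k+1})\big),\tag{9}$$

$$\Phi(x^{k+1})\le f(x^k+d^k)+Kr(x^k)^2 .\tag{10}$$

*Proof.* By Propositions 3.1(ii) and 3.3, the numbers $r(x^k)$, $\|d^k\|$ and $\|x^{k+1}-x^k\|$ are within constant factors of one another at an ordinary step. Thus (9) follows from (8) and Proposition 3.1(i). Inserting $d^k$ into the subproblem with matrix $H^k/t$ gives

$$\Phi(x^{k+1})\le f(x^k)+\nabla f(x^k)^Td^k+\tau\ell(x^k,d^k)+K\|d^k\|^2,$$

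and (10) follows from (6). A successful attempt decreases $\Phi$ by (7). □

THEOREM 4.1. *Let $f$ and $g$ be $LC^1$ and let B1–B4 hold. Then:*

(i) *$r(x^k)\to0$, $d^k\to0$ and $\psi(x^k)\to0$.*

(ii) *The sequence $\{x^k\}$ is bounded, and all its accumulation points satisfy the KKT conditions with a multiplier in $\Lambda_\tau$.*

*Proof.* (i) The function $\Phi$ is bounded below on $\mathcal A$. By (9), $r(x^k)^2$ is therefore summable over the iterations with an ordinary step. Every other iteration is an attempt, and the residual at the $i$th attempt is at most $16^{-i}$. Hence $r(x^k)\to0$, and $d^k\to0$ by Proposition 3.1(ii). Finally, $\psi(x^k)\le\ell(x^k,d^k)+K\|d^k\|\to0$ by (6).

(ii) The iterates lie in $\mathcal A$. Pass to the limit in (2) along a subsequence on which the iterates and the multipliers converge, and use (i) and (6). □

## 5. Superlinear Convergence

Fix an accumulation point $x^*$ and write $f^*:=f(x^*)$. We impose two conditions at this point.

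ASSUMPTION B5. There is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that
$$|T_h(x)|\le\omega(\|x-x^*\|)\|x-x^*\|^2$$
for $x$ near $x^*$ and $h=f,g_1,\dots,g_m$. We say that B5 holds *strongly* if $\omega(t)=O(t)$.

ASSUMPTION B6. For every bounded set of vectors $\lambda\ge0$ there are a constant $\kappa$ and a neighbourhood of $x^*$ on which
$$f(x)-f^*\le\kappa E(x,\lambda).$$

By Proposition 2.1, B5 holds if the gradients are directionally differentiable at $x^*$. It holds strongly if they are strongly semismooth there.

Without constraints, B6 is the Polyak–Łojasiewicz inequality $f-f^*\le\kappa\|\nabla f\|^2$. Infeasibility and complementarity enter $E$ without being squared, which makes B6 easier to satisfy. Sufficient conditions are given in Proposition 5.1.

The next lemma is the basis of the method. It involves no constraint qualification and no growth condition.

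LEMMA 5.1. *Let B5 hold. Take any $c\ge1$ and any $\tau$ such that $x^*$ has a multiplier in $\Lambda_\tau$. For $z$ near $x^*$, the quantities (3) satisfy*

$$\big|\varphi-f^*-\tfrac12p^T(z-x^*)\big|\le\eta(\|z-x^*\|)\,\|z-x^*\|^2,\qquad\eta(t):=K\big(t+\omega(Kt)\big).$$

*Proof.* Let $t:=\|z-x^*\|$. By Proposition 3.1(v), both $d$ and $y-x^*$ are $O(t)$. Since $\nabla L(z,\lambda)=-cd$, also $\nabla L(x^*,\lambda)=O(t)$.

For small $t$, (2) gives $\lambda_i=0$ whenever $g_i(x^*)<0$. Thus $L(x^*,\lambda)=f^*$, and

$$\varphi-f^*-\tfrac12p^T(z-x^*)=T_{L(\cdot,\lambda)}(y)+\tfrac12\nabla L(x^*,\lambda)^T(y-x^*).$$

By B5, the first term on the right is at most $K\omega(Kt)t^2$ in absolute value. It remains to show that the second is $O(t^3)$.

Consider the face
$$\{\mu\in\Lambda_\tau:\ \mu_i=\lambda_i\text{ whenever }\lambda_i\in\{0,\tau\}\}$$
of $\Lambda_\tau$. There are finitely many faces. On each face containing no zero of the affine map $\nabla L(x^*,\cdot)$, the norm of this map is bounded away from zero. So for small $t$ our face contains a zero.

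Hoffman's lemma [12] states that the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system. It provides $\hat\lambda$ in the face with $\nabla L(x^*,\hat\lambda)=0$ and $\|\lambda-\hat\lambda\|=O(t)$.

If $\lambda_i\ne\hat\lambda_i$, then $0<\lambda_i<\tau$. In that case $g_i(x^*)=0$ and $g_i(z)+\nabla g_i(z)^Td=0$. Hence $g_i(y)=O(t^2)$, and so $\nabla g_i(x^*)^T(y-x^*)=O(t^2)$. Therefore

$$\nabla L(x^*,\lambda)^T(y-x^*)=\sum_i(\lambda_i-\hat\lambda_i)\nabla g_i(x^*)^T(y-x^*)=O(t^3).\qquad\square$$

Let $S:=\{x\in\mathcal F:f(x)\le f^*\}$. We say that *isolated quadratic growth* holds if, for some $\gamma>0$,

$$\max\{f(x)-f^*,\psi(x)\}\ge\gamma\|x-x^*\|^2\quad\text{for }x\text{ near }x^* .\tag{11}$$

For smooth problems this condition is studied in [2].

PROPOSITION 5.1. *Each of the following conditions implies B6.*

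(i) *For every $\tau>0$ there is a $\kappa$ such that $\operatorname{dist}(x,S)^2\le\kappa E(x,\lambda)$ for $x$ near $x^*$ and $\lambda\in\Lambda_\tau$.*

(ii) *The functions $f$ and $g_i$ are convex, and $\max\{f(x)-f^*,\psi(x)\}\ge\gamma\operatorname{dist}(x,S)^2$ near $x^*$ for some $\gamma>0$.*

(iii) *B5 and (11) hold. In this case, for every $\tau>0$ there is a $\kappa$ such that*
$$\|x-x^*\|^2\le\kappa E(x,\lambda)\quad\text{for $x$ near $x^*$ and $\lambda\in\Lambda_\tau$}.\tag{12}$$

*Proof.* (i) Let $\bar x$ be a point of $S$ nearest to $x$. Since $L(\bar x,\lambda)\le f^*$,

$$f(x)-f^*\le|\lambda^Tg(x)|+\|\nabla L(x,\lambda)\|\,\|x-\bar x\|+M\|x-\bar x\|^2.\tag{13}$$

The right side is at most $KE(x,\lambda)$.

(ii) By convexity, (13) holds with $M=0$. Hence $\gamma\operatorname{dist}(x,S)^2\le E+E^{1/2}\operatorname{dist}(x,S)$, which gives (i).

(iii) It suffices to prove (12), which implies (i). If (12) fails, there are sequences $x\to x^*$ and $\mu\in\Lambda_\tau$ with $t:=\|x-x^*\|>0$ and $E(x,\mu)=o(t^2)$. Any accumulation point of the vectors $\mu$ is a multiplier of $x^*$ in $\Lambda_\tau$.

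Proposition 3.1(iii) gives $r(x)=o(t)$. Lemma 5.1 with $z=x$ and $c=1$, together with (4), then gives $v(x;I,\tau)=f^*+o(t^2)$. By Proposition 3.1(iii) again,
$$f(x)\le v(x;I,\tau)+E(x,\mu)=f^*+o(t^2).$$
Since also $\psi(x)=o(t^2)$, this contradicts (11). □

By Theorem 4.1 there are infinitely many attempts. Let the $i$th occur in iteration $k_i$, and let $\Gamma_i$ and $\Delta_i$ be the values of $\Gamma$ and $\Delta$ at the end of its Step 4. Put

$$r_i:=r(x^{k_i}),\qquad\rho_i:=\|x^{k_i}-x^*\|,\qquad\sigma_i:=\|x^{k_{i+1}}-x^{k_i}\| .$$

Proposition 3.1(v) gives $0<r_i\le K\rho_i$.

If attempt $i$ succeeds, then $k_{i+1}=k_i+1$, and we set $q_i:=r_{i+1}/r_i$. If it fails, then iterations $k_i,\dots,k_{i+1}-1$ all take ordinary steps, and we set $q_i:=1/16$. In both cases

$$0<q_i\le1/16,\qquad r_{i+1}\le q_ir_i .$$

The next proof is a finite length argument of Łojasiewicz type; compare [4].

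PROPOSITION 5.2. *Under B6, $x^k\to x^*$, and $\Gamma_i$ increases to a finite limit $\bar\Gamma$.*

*Proof.* The numbers $V_k:=\Phi(x^k)-f^*$ decrease to zero. Let $B$ be a small ball centred at $x^*$. Suppose that $k$ is large, $x^k\in B$, and the step is ordinary. Then (10), B6, Proposition 3.1(iv) and (6) give $V_{k+1}\le Kr(x^k)^2$. With (9), this yields $V_{k+1}\le\beta V_k$ for a constant $\beta<1$.

Now let iterations $k,\dots,l$ all take ordinary steps from points of $B$. For $k<j\le l$, (9) gives

$$\|x^{j+1}-x^j\|^2\le KV_j\le K\beta^{j-k-1}r(x^k)^2 .$$

Consequently,

$$\sum_{j=k}^l\|x^{j+1}-x^j\|\le Kr(x^k).\tag{14}$$

A successful attempt moves by at most $r_i^{1/2}$. So the path from $x^k\in B$, up to and including a first exit from $B$, has length at most

$$Kr(x^k)+\sum_{i:\,k_i\ge k}\big(r_i^{1/2}+Kr_i\big).$$

This bound tends to zero as $k\to\infty$. Starting from a late iterate close to $x^*$, we conclude that the path never leaves $B$ and has finite length. Hence $x^k\to x^*$.

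By (14), $\sigma_i\le Kr_i$ for all late failed attempts. Thus $\{\Gamma_i\}$ is bounded. □

The following lemma adapts the lemma of alternatives of [5]. It does not assume that $D$ controls the distance to $x^*$.

LEMMA 5.2. *Run Procedure 3.1 with $\rho:=\|z_0-x^*\|>0$ and $\Delta\ge2\rho$, and suppose that (5) never fails. Suppose also that, for some $N\ge1$ and $\eta>0$, every probed $z$ with $\|z-x^*\|\le2\rho$ satisfies*

$$\|G(z)\|\le ND(z)^{1/2},\qquad|D(z)-G(z)^T(z-x^*)|\le\eta\|z-x^*\|^2 .\tag{15}$$

*Let $\Theta\ge1$ and $R:=4N\Theta$, and assume that $\eta R^{n+2}\le1$. Then some probed $z$ lies within $2\rho$ of both $z_0$ and $x^*$ and satisfies*

$$D(z)^{1/2}<\|z-x^*\|/\Theta\qquad\text{or}\qquad D(z)^{1/2}\le\eta R^{n+2}\rho .\tag{16}$$

*Proof.* Let $\Pi_j$ be the orthogonal projector onto the span of $s_0,\dots,s_{j-1}$. Put
$$e_j:=z_j-x^*,\qquad b_j:=\|\Pi_je_j\|,\qquad\delta_j:=D(z_j)^{1/2}.$$
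Since $z_j-z_0$ lies in the range of $\Pi_j$, both $\|e_j\|$ and $\|z_j-z_0\|$ are at most $\rho+b_j$.

Suppose that $z_j$ is probed and $b_j\le\eta R^{j+1}\rho$, as is the case for $j=0$. Then $b_j\le\rho$, so $z_j$ lies within $2\rho$ of $z_0$ and $x^*$. If (16) fails at $z_j$, then
$$\|e_j\|\le\Theta\delta_j\qquad\text{and}\qquad\delta_j>Rb_j\ge4Nb_j .$$
Using $s_j=(I-\Pi_j)G(z_j)$ and $\eta\Theta^2\le1/4$, we obtain from (15)

$$|\delta_j^2-s_j^Te_j|\le\eta\|e_j\|^2+N\delta_jb_j\le\delta_j^2/2 .$$

Hence $s_j^Te_j\ge\delta_j^2/2$ and $\|s_j\|\ge\delta_j/(2\Theta)>0$. In particular, $j<n$.

By construction, $\Pi_je_{j+1}=\Pi_je_j$ and $s_j^Te_{j+1}=s_j^Te_j-\delta_j^2$. Therefore

$$\begin{aligned}b_{j+1}&\le b_j+\frac{2\Theta}{\delta_j}\big(\eta\|e_j\|^2+N\delta_jb_j\big)\le(1+2N\Theta)b_j+4\eta\Theta^2\rho\\&\le\tfrac34Rb_j+\tfrac14\eta R^2\rho\le\eta R^{j+2}\rho .\end{aligned}$$

It follows that $\|z_{j+1}-z_0\|\le2\rho\le\Delta$. So $z_{j+1}$ is probed and the induction continues. It cannot continue beyond $j=n$, so (16) holds at some $z_j$. □

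LEMMA 5.3. *Let B6 hold and let $i$ be large. Suppose that $\Delta_i\ge3\rho_i$, and that attempt $i$ probes a point $z$ with $\|z-x^{k_i}\|\le2\rho_i$ and $\delta:=D(z)^{1/2}\le\rho_i$. Then*

$$q_ir_i\le K\delta\big(1+(\rho_i/r_i)^4\big).$$

*Proof.* Write $k=k_i$. By (5), $\|d\|\le\delta$ and $\|d'\|\le\delta$. So $y$ and $y'$ are close to $x^*$, the candidate $y$ lies in $\mathcal A$, and $\|y-x^k\|\le3\rho_i\le\Delta_i$.

Proposition 3.1(iv) and (5) give $r(y)\le K\delta$ and $E(y',\lambda')\le K\delta^2$. Using $v\le v'$, (5) and B6, we get

$$\Phi(y)\le v+K\delta^2\le v'+K\delta^2\le f(y')+K\delta^2\le f^*+K\delta^2 .$$

There are four cases.

1. If $y$ is admissible, then $q_ir_i\le r(y)\le K\delta$ by the choice made in Step 5.
2. If $y$ violates the first inequality in (7), then $q_ir_i\le r_i/16<r(y)\le K\delta$.
3. If $y$ violates the second, then $q_ir_i\le r_i<r(y)(3\rho_i/r_i)^4\le K\delta(\rho_i/r_i)^4$.
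4. If $y$ violates the third, then $\Phi(x^k)-f^*\le K\delta^2$. On the other hand,
$$(q_ir_i)^2\le K\big(\Phi(x^k)-\Phi(x^{k+1})\big)\le K\big(\Phi(x^k)-f^*\big),$$
by (7) if the attempt succeeds and by (9) if it fails. Again $q_ir_i\le K\delta$. □

THEOREM 5.1. *Let $f$ and $g$ be $LC^1$, let B1–B4 hold, and let Algorithm 3.1 generate an infinite sequence. Suppose that B5 and B6 hold at an accumulation point $x^*$.*

(i) *The sequence converges to $x^*$, and*
$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=0 .$$
*Every sufficiently late iteration is a successful attempt. It solves at most $3n+5$ quadratic programs and evaluates $f$, $g$ and their first derivatives at no more than $3n+3$ points.*

(ii) *If B5 holds strongly, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\nu})$ for some $\nu>0$.*

(iii) *If B5 holds strongly and (11) holds, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* All indices below are large. Convergence was shown in Proposition 5.2.

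Subtract the two estimates of Lemma 5.1 for $(c,\tau)$ and $(2c,2\tau)$, and use (4) and (5). This shows that (15) holds in attempt $i$ with a fixed $N$ and with
$$\eta=\eta_i:=K\big(\rho_i+\omega(K\rho_i)\big)\to0 .$$

(i) We first compare $\rho_i$ with $\Delta_i$. If attempt $j$ fails, then $\sigma_j\le\bar\Gamma r_j$ by the update of $\Gamma$. If it succeeds, then Steps 4 and 5 give

$$\sigma_j\le4\bar\Gamma(r_{j-1}r_j)^{1/2}\qquad\text{and}\qquad\sigma_j\le q_j^{-1/4}r_j .\tag{17}$$

Recall that $r_j\le r_{j-1}/16$, $q_j^{-1/4}\ge2$ and $\bar\Gamma\ge2$. In both cases, therefore,
$$\sigma_j\le\bar\Gamma r_{j-1}\qquad\text{and}\qquad\sigma_j\le\tfrac12\bar\Gamma q_j^{-1/4}r_j .$$
Use the second bound for $j=i$ and the first for $j>i$. This yields

$$\rho_i\le\sum_{j\ge i}\sigma_j\le\tfrac12\bar\Gamma q_i^{-1/4}r_i+\tfrac{16}{15}\bar\Gamma r_i\le\tfrac{31}{30}\bar\Gamma q_i^{-1/4}r_i .\tag{18}$$

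Since $\Gamma_i$ is bounded and $r_{i-1}\to0$, we also have

$$\Delta_i=4\Gamma_i(r_{i-1}r_i)^{1/2}\ge4\Gamma_iq_{i-1}^{-1/2}r_i .\tag{19}$$

Suppose that $q_i\ge q_{i-1}^2$. As $\Gamma_i\to\bar\Gamma$, (18) and (19) give $\Delta_i\ge3\rho_i$. Put $\varepsilon_i:=\eta_i^{1/(n+3)}$ and apply Lemma 5.2 with $\Theta=1/\varepsilon_i$. This is allowed because $\eta_iR^{n+2}=(4N)^{n+2}\varepsilon_i\to0$.

Either alternative in (16) gives $D(z)^{1/2}\le K\varepsilon_i\rho_i$. By Lemma 5.3 and (18),

$$q_i\le K\varepsilon_i\frac{\rho_i}{r_i}\Big(1+\frac{\rho_i^4}{r_i^4}\Big)\le K\varepsilon_iq_i^{-5/4}.$$

Thus, for every large $i$,

$$q_i\le\max\{q_{i-1}^2,\ K\varepsilon_i^{4/9}\}.\tag{20}$$

The number $\bar q:=\limsup q_i$ therefore satisfies $\bar q\le\bar q^2$ and $\bar q\le1/16$. Hence $q_i\to0$.

A failed attempt has $q_i=1/16$. So all late attempts succeed, and $k_{i+1}=k_i+1$. By (17) and $r_i\le K\rho_i$,

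$$\rho_{i+1}\le4\bar\Gamma\sum_{j>i}(r_{j-1}r_j)^{1/2}\le5\bar\Gamma q_i^{1/2}r_i\le Kq_i^{1/2}\rho_i .\tag{21}$$

This is the asserted rate.

Steps 1 and 3 solve one subproblem each. Each probe needs two subproblems at $z$, one at $y$, and the problem data at $z$, $y$ and $y'$. There are at most $n+1$ probes, and $z_0=x^k$. The counts follow.

(ii) Now $\eta_i\le K\rho_i$, and $\rho_i\le\sum_{j\ge i}r_j^{1/2}\le Kr_i^{1/2}$. By (20), there are $\nu\in(0,\frac12]$ and $i_0$ such that
$$q_i\le\max\{q_{i-1}^2,\ r_i^{2\nu}\}\qquad(i\ge i_0),$$
and all attempts from $i_0$ on succeed. Decreasing $\nu$ preserves this inequality, so we may also assume that $q_{i_0}\le r_{i_0}^{2\nu}$.

If $i>i_0$ and $q_{i-1}\le r_{i-1}^{2\nu}$, then $q_{i-1}^2\le(q_{i-1}r_{i-1})^{2\nu}=r_i^{2\nu}$. By induction, $q_i\le r_i^{2\nu}$ for all $i\ge i_0$. Then (21) gives $\rho_{i+1}\le K\rho_i^{1+\nu}$.

(iii) Apply (12) at $x^k+d^k$, with $k=k_i$. By Proposition 3.1(ii), (iv) and (6), we get $\rho_i\le Kr_i$. Since $q_{i-1}\to0$, (19) then gives $\Delta_i\ge3\rho_i$.

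Next apply (12), with $2\tau$, at $(y',\lambda')$. By Proposition 3.1(iv), (v) and (5), there is a constant $\Theta\ge1$ such that $\|z-x^*\|\le\Theta D(z)^{1/2}$ for all probed $z$ near $x^*$. With this $\Theta$, the first alternative in (16) cannot occur.

Lemma 5.2 thus provides a point with $D(z)^{1/2}\le K\eta_i\rho_i\le K\rho_i^2$. Lemma 5.3 gives
$$\rho_{i+1}\le Kr_{i+1}=Kq_ir_i\le K\rho_i^2 .\qquad\square$$

COROLLARY 5.1. *Suppose that the problem and the matrices $H^k$ satisfy Assumptions A1–A5 of [22], and that the strong second order sufficient condition holds at an accumulation point $x^*$ of Algorithm 3.1. Then $x^k\to x^*$ Q-quadratically.*

*Proof.* Assumptions A1–A4 of [22] imply B1–B4. Their Assumption A5 makes the Hessians locally Lipschitz, so B5 holds strongly.

Suppose that (11) fails. Then there are points $x\to x^*$, with $t:=\|x-x^*\|>0$ and $(x-x^*)/t\to u$, such that $f(x)-f^*\le o(t^2)$ and $\psi(x)=o(t^2)$. Hence $\nabla f(x^*)^Tu\le0$, and $\nabla g_i(x^*)^Tu\le0$ for all active $i$.

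For the multiplier $\lambda^*$, the KKT conditions then force $\nabla g_i(x^*)^Tu=0$ whenever $\lambda_i^*>0$. Moreover, $L(x,\lambda^*)-f^*\le o(t^2)$, so $u^T\nabla^2L(x^*,\lambda^*)u\le0$. This contradicts the second order condition.

Thus (11) holds, and Proposition 5.1(iii) and Theorem 5.1(iii) apply. □

## 6. A Lower Bound

Assumption B5 cannot simply be omitted, whichever deterministic first order method is used. We show this with a resisting oracle in the manner of [17].

PROPOSITION 6.1. *Consider a rule that selects points $x_0,x_1,\ldots\in\mathbb R$, each determined by the values of $f$ and $f'$ at the earlier ones. There is a strongly convex $f$, with Lipschitz derivative and minimizer $x^*\in[0,1]$, such that $|x_k-x^*|\ge5^{-k}/10$ for all $k$.*

*Proof.* Choose a continuous, strictly increasing, piecewise linear function $\chi$ on $[0,1]$ with values $-\frac12,-\frac1{10},\frac1{10},\frac12$ at $0,\frac15,\frac25,1$, and with

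$$\int_0^{1/5}\chi=-\tfrac2{25},\qquad\int_{2/5}^1\chi=\tfrac2{25}.$$

This is possible because the required mean values, $-\frac25$ and $\frac2{15}$, lie strictly between the corresponding end values.

Let $J_0:=[0,1]$, and put $f(x):=\frac12(x-\frac12)^2$ outside its interior. Suppose that $f$ has been defined outside the interior of $J_k=[b,b+h]$, where $h=5^{-k}$, with equal values and with slopes $-h/2$ and $h/2$ at the two ends.

If $x_k\ge b+h/2$, let $J_{k+1}:=[b+h/5,b+2h/5]$ and extend $f$ to the rest of $J_k$ by $f'(b+ht):=h\chi(t)$. Otherwise use the mirror image. The end conditions are reproduced on $J_{k+1}$. Also $\operatorname{dist}(x_k,J_{k+1})\ge h/10$, so $f(x_k)$ and $f'(x_k)$ are now fixed and determine $x_{k+1}$.

The intervals shrink to a point $x^*$, where $f$ extends continuously with $f'(x^*)=0$. The derivative $f'$ is continuous, and its slopes lie between two positive constants. So $f$ has the stated properties. □

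With the constraint $x^2-4\le0$, this function satisfies B1–B3, B6 and (11). Yet a method that evaluates $f$ at its iterates, and makes a bounded number of evaluations per iteration, converges at best linearly on the function constructed for it.

## 7. Conclusion

Superlinear convergence of a first order SQP method does not depend on the existence of second derivatives. Under B1–B4 it suffices that, at one accumulation point, the Lipschitz gradients be directionally differentiable and a Polyak–Łojasiewicz inequality hold. An error of $\varepsilon$ is then reached after $o(\log(1/\varepsilon))$ evaluations and quadratic programs. For strongly semismooth gradients the count is $O(\log\log(1/\varepsilon))$.

These results are asymptotic. The constants in Lemma 5.2 grow exponentially with $n$, and the algorithm has not been tested numerically. We do not know whether the order in Theorem 5.1(ii) can be raised to two at nonisolated solutions.

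## Appendix A

*Proof of Proposition 3.1.* (i) The function $Q(s)-\frac12s^THs$ is convex, $d$ minimizes $Q$, and $Q(0)=\Phi(x)$.

(ii) Let $\tilde d:=d(x;\tilde H,\tau)$. The vectors $-\nabla f(x)-Hd$ and $-\nabla f(x)-\tilde H\tilde d$ are subgradients of $\tau\ell(x,\cdot)$ at $d$ and $\tilde d$. By monotonicity, $(Hd-\tilde H\tilde d)^T(\tilde d-d)\ge0$. Hence
$$\tilde d^T\tilde H\tilde d\le(\|H\|+\|\tilde H\|)\|d\|\|\tilde d\|,$$
which gives the claim.

(iii) For $\mu\in\Lambda_\tau$ and all $s$,

$$Q(s)\ge L(x,\mu)+\nabla L(x,\mu)^Ts+\tfrac12s^THs .\tag{22}$$

Minimizing both sides with $H=I$ gives the first inequality. The second then follows from (i).

(iv) By (2), $d$ is bounded and $\|\nabla L(x+d,\lambda)\|\le K\|d\|$. Moreover,

$$\psi(x+d)=\ell(x,d)+O(\|d\|^2),\qquad\lambda^Tg(x+d)=\tau\ell(x,d)+O(\|d\|^2).$$

This proves the bound on $E$. It also shows that $\Phi(x+d)-L(x+d,\lambda)=O(\|d\|^2)$, so (iii) gives the bound on $r$.

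(v) Let $\lambda^*\in\Lambda_\tau$ be a multiplier of $x^*$, and let $t:=\|x-x^*\|$. By (22) with $\mu=\lambda^*$,

$$f(x^*)-Mt^2-Mt\|d\|+\tfrac12d^THd\le Q(d)\le Q(x^*-x)\le f(x^*)+Kt^2 .$$

Hence $\|d\|\le Kt$. □

*Proof of Proposition 3.2.* Let $Q$ be the objective of $QP(z;cI,\tau)$. By Proposition 3.1(i) and $\tau\ge1$,

$$v'=Q(d')+\tau\ell(z,d')+\tfrac c2\|d'\|^2\ge v+\ell(z,d')+\tfrac c2\big(\|d'-d\|^2+\|d'\|^2\big).$$

We have $\|d\|^2+\|d'\|^2\le3(\|d'-d\|^2+\|d'\|^2)$. Applying (4) to both subproblems gives

$$D(z)\ge\ell(z,d')+\big(\tfrac c6-2M\big)\big(\|d\|^2+\|d'\|^2\big).$$

Since $M$ does not depend on $c$, (5) holds for $c\ge12M+6$. □

*Proof of Proposition 4.1.* Suppose that Step 2 is executed infinitely often, so that $\tau\to\infty$. In this part of the proof all constants are independent of $\tau$.

By Proposition 3.3, $\|\nabla\theta(w)\|^2$ is summable over the successive points $w$. Their accumulation points lie in $\mathcal A$ and are feasible by B3. Hence $\psi(w)\to0$.

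The inequality $\Phi(x^k)\le\Phi(w)$ holds initially and is restored by Step 2. It is preserved by Steps 5 and 6, which do not increase $\Phi$. Therefore

$$\psi(x^k)\le\psi(w)+\frac2\tau\sup_{\mathcal A}|f|\to0,$$

and so $\theta(x^k)\to0$.

Every late execution of Step 2 is thus caused by

$$\ell_k:=\ell(x^k,d^k)>\tau\|d^k\|^2 .$$

Since $\ell_k\le\psi(x^k)+K\|d^k\|$, we get $d^k\to0$ and $\ell_k\to0$ along these iterations. Pass to a subsequence with $x^k\to\bar x\in\mathcal F$.

For large $k$ we have $\psi(x^k+d^k)\le\ell_k+K\|d^k\|^2\le2\ell_k$. By B2, there is an $e^k$ with $x^k+d^k+e^k\in\mathcal F$ and $\|e^k\|\le K\ell_k$. Consequently,

$$\ell(x^k,d^k+e^k)\le K\|d^k+e^k\|^2\le K(\ell_k/\tau+\ell_k^2)\le\ell_k/2 .$$

The inequality $Q(d^k)\le Q(d^k+e^k)$ now gives

$$\tfrac12\tau\ell_k\le\big(\nabla f(x^k)+H^kd^k+\tfrac12H^ke^k\big)^Te^k\le K\ell_k .$$

This is impossible, because $\ell_k>0$ and $\tau\to\infty$. So $\tau$ is eventually constant.

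All probed points lie within distance 1 of $\mathcal A$, since $\Delta\le1$. By Proposition 3.2, $c$ is eventually constant as well. □
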